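# A Direct Proof of the PAC-Bayesian Bound for Contrastive Unsupervised Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive unsupervised representation learning (CURL) builds features from similar and dissimilar pairs of unlabelled inputs. Nozawa, Germain and Guedj (2020) bound the supervised loss of these features by combining a lemma of Arora et al. (2019) with Catoni's PAC-Bayes theorem. We prove their bound from scratch, with the same constants, in three short steps. The posterior enters only by integrating one pointwise inequality, so no change-of-measure lemma is needed and there is no function to invert. We also determine exactly when the bound holds with unbalanced labels.

## 1 INTRODUCTION

A contrastive learner sees an input, a similar input and a randomly drawn one. It looks for a feature map that aligns the first with the second rather than with the third. Arora et al. (2019) explained why this helps in classification: in a latent class model, the contrastive loss controls the loss of the classifier built from class means. Nozawa et al. (2020) turned this into a computable PAC-Bayesian guarantee. Later work refined the link between the two losses (Bao et al., 2022) and treated dependent negative samples (van Elst and Ghoshdastidar, 2024).

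The proof of Nozawa et al. (2020) rests on two imported results: the lemma of Arora et al. (2019), and the theorem of Catoni (2007) extended to bounded losses. Once these are unfolded, it follows the usual PAC-Bayesian route (see Alquier, 2024, for a survey). One bounds a nonlinear function of the contrastive loss, inverts that function, and then passes to the supervised loss.

**Contributions.** We give a proof without these intermediate bounds (Section 3.1). We normalise the exponential moment directly by an affine function of the *supervised* loss. We then apply $\ln t\le t-1$ in such a way that the normaliser cancels on one side and appears linearly on the other. Averaging over the posterior gives the theorem.

The statement itself needs a correction. Arora et al. (2019) prove their lemma for balanced labels, whereas Nozawa et al. (2020) weight labels by class frequency. The two conventions agree for a uniform class distribution. For every other class distribution we show that the weighted statement is false, and we repair it with a factor of at most $2$ (Section 3.3). For completeness, we also prove the non-iid, block and $k$-negative bounds of that paper (Section 3.4 and Appendix A).

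## 2 CONTRASTIVE UNSUPERVISED REPRESENTATION LEARNING

### 2.1 LEARNING FRAMEWORK

**Latent classes and data.** Let $\rho$ be a distribution with full support on a countable set $\mathcal C$ of at least two classes. Each class $c$ has a distribution $\mathcal D_c$ on the input space $X$. A triplet $\mathbf z=(\mathbf x,\mathbf x^+,\mathbf x^-)\sim\mathcal U$ is produced by drawing $(c^+,c^-)\sim\rho^2$ and then, independently, $\mathbf x,\mathbf x^+\sim\mathcal D_{c^+}$ and $\mathbf x^-\sim\mathcal D_{c^-}$. The collision probability is
$$\tau=\Pr(c^+=c^-)=\sum_{c}\rho(c)^2<1 .$$

**Contrastive loss.** Let $\ell:\mathbb R\to[0,\infty)$ be convex. The losses used by Nozawa et al. (2020) are the logistic loss $\log_2(1+e^{-v})$ and the hinge loss $\max\{0,1-v\}$. Both satisfy $\ell(0)=1$.

Let $\mathcal F$ be a class of feature maps $\mathbf f:X\to\mathbb R^d$, with $(\mathbf f,\mathbf x)\mapsto\mathbf f(\mathbf x)$ measurable. For a sample $U=(\mathbf z_1,\dots,\mathbf z_m)$, the margin and the contrastive losses are
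$$v_{\mathbf f}(\mathbf z)=\mathbf f(\mathbf x)\cdot[\mathbf f(\mathbf x^+)-\mathbf f(\mathbf x^-)],$$
$$L_{\rm un}(\mathbf f)=\mathbb E_{\mathbf z\sim\mathcal U}\,\ell(v_{\mathbf f}(\mathbf z)),\qquad \widehat L_{\rm un}(\mathbf f)=\frac1m\sum_{i=1}^m\ell(v_{\mathbf f}(\mathbf z_i)).$$

**Mean classifier.** Put $\boldsymbol\mu_c=\mathbb E_{\mathbf x\sim\mathcal D_c}\mathbf f(\mathbf x)$. The mean classifier separates classes $a$ and $b$ by the sign of $\mathbf f(\mathbf x)\cdot(\boldsymbol\mu_a-\boldsymbol\mu_b)$. Its loss on class $a$ is
$$h_{\mathbf f}(a,b)=\mathbb E_{\mathbf x\sim\mathcal D_a}\,\ell\big(\mathbf f(\mathbf x)\cdot(\boldsymbol\mu_a-\boldsymbol\mu_b)\big),$$
and its loss on class $b$ is $h_{\mathbf f}(b,a)$. As in Arora et al. (2019), a task is a pair drawn from $\rho^2$ conditioned on being distinct, and its two labels are equally likely. The supervised average loss is
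$$L^\mu_{\rm sup}(\mathbf f)=\mathbb E\Big[\tfrac12h_{\mathbf f}(c^+,c^-)+\tfrac12h_{\mathbf f}(c^-,c^+)\,\Big|\,c^+\ne c^-\Big]=\mathbb E\big[h_{\mathbf f}(c^+,c^-)\,\big|\,c^+\neq c^-\big],\tag{1}$$
where the second equality holds by symmetry.

**Priors and posteriors.** For a distribution $\mathcal Q$ on $\mathcal F$ and any of the losses $L$ above, write $L(\mathcal Q)=\mathbb E_{\mathbf f\sim\mathcal Q}L(\mathbf f)$. A prior $\mathcal P$ is a distribution on $\mathcal F$ that does not depend on $U$. We set $\mathrm{KL}(\mathcal Q\|\mathcal P)=\mathbb E_{\mathcal Q}\ln\frac{d\mathcal Q}{d\mathcal P}$ if $\mathcal Q\ll\mathcal P$, and $+\infty$ otherwise.

### 2.2 EARLIER ROUTES TO THE GUARANTEE

This subsection serves only for comparison. Suppose the loss takes values in $[0,B_\ell]$, and let $\eta=\lambda/B_\ell$ and $\gamma=(1-e^{-\lambda})/B_\ell$ for a parameter $\lambda>0$.

Catoni's theorem is often derived from the general theorem of Germain et al. (2009), a reduction to Bernoulli variables (Maurer, 2004) and a binomial sum; see Foong et al. (2021). The shortest derivation we know uses instead the exponential inequality of Zhang (2006), as presented by van Erven (2014). With it, the complete proof of the CURL bound runs as follows.

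- **(a)** Compare $L^\mu_{\rm sup}(\mathbf f)$ with $L_{\rm un}(\mathbf f)$ by convexity of $\ell$.
- **(b)** Bound $M(\mathbf f)=\mathbb E\,e^{-\eta\ell(v_{\mathbf f})}$ by $1-\gamma L_{\rm un}(\mathbf f)$.
- **(c)** Apply Markov's inequality to a prior average.
- **(d)** Prove the Donsker–Varadhan inequality $\mathbb E_{\mathcal Q}\varphi\le \mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\mathbb E_{\mathcal P}e^{\varphi}$, and deduce a bound on $\mathbb E_{\mathcal Q}[-\ln M]$.
- **(e)** Move the posterior average inside $t\mapsto-\ln(1-\gamma t)$ by Jensen's inequality.
- **(f)** Invert this function to bound $L_{\rm un}(\mathcal Q)$.
- **(g)** Average (a) over $\mathcal Q$ and substitute.

Recent variants replace the empirical loss by a logarithmic transform of it (Jang et al., 2023; Sakhi et al., 2024). Their purpose is to tighten the bound.

## 3 PAC-BAYES ANALYSIS

### 3.1 THE BOUND AND ITS PROOF

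With $\ell(0)=1$, the following is the main inequality of Nozawa et al. (2020, Section 3.2).

**Theorem 1.** *Suppose that $\|\mathbf f(\cdot)\|\le B$ for every $\mathbf f\in\mathcal F$, and that $B_\ell=\max\{\ell(-2B^2),\ell(2B^2)\}$ is positive. Fix $\lambda>0$, $\delta\in(0,1)$ and a prior $\mathcal P$. With probability at least $1-\delta$ over $U\sim\mathcal U^m$, every distribution $\mathcal Q$ on $\mathcal F$ satisfies*
$$L^\mu_{\rm sup}(\mathcal Q)\le\frac1{1-\tau}\left(B_\ell\,\frac{1-\exp\!\Big(-\frac{\lambda}{B_\ell}\widehat L_{\rm un}(\mathcal Q)-\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta}{m}\Big)}{1-e^{-\lambda}}-\tau\ell(0)\right).\tag{2}$$

*Proof.* Let $\theta$ be the term $\exp(\cdots)$ in (2). Put $\eta=\lambda/B_\ell$, $\gamma=(1-e^{-\lambda})/B_\ell$ and
$$G(\mathbf f)=1-\gamma\big[(1-\tau)L^\mu_{\rm sup}(\mathbf f)+\tau\ell(0)\big].$$
Then (2) reads $\mathbb E_{\mathcal Q}G\ge\theta$.

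*Step 1: one triplet.* Given $(c^+,c^-,\mathbf x)$, the margin has mean $\mathbf f(\mathbf x)\cdot(\boldsymbol\mu_{c^+}-\boldsymbol\mu_{c^-})$. By convexity of $\ell$, Equation (1) and $h_{\mathbf f}(c,c)=\ell(0)$,
$$L_{\rm un}(\mathbf f)\ \ge\ \mathbb E\,h_{\mathbf f}(c^+,c^-)=(1-\tau)L^\mu_{\rm sup}(\mathbf f)+\tau\ell(0).\tag{3}$$
Since $|v_{\mathbf f}|\le2B^2$, convexity also gives $\ell(v_{\mathbf f})\in[0,B_\ell]$. On this interval $e^{-\eta t}$ lies below its chord $1-\gamma t$. Hence $0<\mathbb E\,e^{-\eta\ell(v_{\mathbf f})}\le G(\mathbf f)$.

*Step 2: the sample.* By independence, $W(\mathbf f)=e^{-m\eta\widehat L_{\rm un}(\mathbf f)}/G(\mathbf f)^m$ has mean at most $1$ over $U$ for each $\mathbf f$, and therefore so does $\mathbb E_{\mathcal P}W$. By Markov's inequality, $\mathbb E_{\mathcal P}W\le1/\delta$ with probability at least $1-\delta$. Fix a sample in this event, which does not involve $\mathcal Q$.

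*Step 3: the posterior.* If $\mathrm{KL}(\mathcal Q\|\mathcal P)=\infty$, then $\theta=0$ and we are done. Otherwise let $r=d\mathcal Q/d\mathcal P$, which is positive $\mathcal Q$-almost surely. From $\ln t\le t-1$,
$$m\ln\frac G\theta+\ln\frac{\delta W}r\ \le\ m\Big(\frac G\theta-1\Big)+\Big(\frac{\delta W}r-1\Big).\tag{4}$$
On the left $G$ cancels, leaving $-m\eta\widehat L_{\rm un}-\ln r+\ln\delta-m\ln\theta$. This has $\mathcal Q$-mean zero by the definition of $\theta$. The last bracket has $\mathcal Q$-mean $\delta\,\mathbb E_{\mathcal P}[W\mathbf 1_{r>0}]-1\le0$. Averaging (4) over $\mathcal Q$ thus gives $\mathbb E_{\mathcal Q}G\ge\theta$. ∎

### 3.2 COMPARISON WITH EARLIER PROOFS

Steps 1 and 2 are classical and correspond to items (a)–(c) of Section 2.2. Inequality (3) and its proof are those of Arora et al. (2019, Lemma 4.3). Normalising an exponential moment separately for each hypothesis goes back at least to Zhang (2006) and Catoni (2007).

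The simplification is that items (d)–(g) are all replaced by the single line (4), integrated once. Two choices make this possible.

- Putting the supervised loss in the normaliser $G$ removes the need to bound $L_{\rm un}(\mathcal Q)$ and transfer the result.
- Dividing $G$ by the target value $\theta$ makes the left side of (4) centred, while its right side is affine in the quantity to be bounded. Averaging over $\mathcal Q$ then uses only linearity, and the bound appears in its final form.

The inequality $\ln t\le t-1$ is not a new tool. It gives the textbook proof that relative entropy is non-negative, and it can be used to prove (d) and (e) separately. Rescaling before applying it is the device in Pólya's proof of the arithmetic–geometric mean inequality (see Steele, 2004, Chapter 2). Change-of-measure inequalities are derived from convex duality by Banerjee (2006) and Ohnishi and Honorio (2021). What we add is the combination (4), which makes the intermediate statements unnecessary.

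### 3.3 UNBALANCED LABELS

In a task $\{a,b\}$, Nozawa et al. (2020) give class $a$ the probability $\rho(a)/(\rho(a)+\rho(b))$ rather than $1/2$. By the symmetry used in (1), the resulting average loss is
$$\widetilde L^\mu_{\rm sup}(\mathbf f)=\mathbb E\big[\omega(c^+,c^-)\,h_{\mathbf f}(c^+,c^-)\,\big|\,c^+\ne c^-\big],\qquad\omega(a,b)=\frac{2\rho(a)}{\rho(a)+\rho(b)}.$$
The next result shows that Theorem 1 covers every $\rho$ for which the bound is valid under this convention. Let $\kappa=\sup_{a\ne b}\omega(a,b)\le2$.

**Proposition 2.**

*(i) If $\rho$ is uniform, Theorem 1 holds unchanged for $\widetilde L^\mu_{\rm sup}$. For any $\rho$, it holds for $\widetilde L^\mu_{\rm sup}$ once the right side of (2) is multiplied by $\kappa$.*

*(ii) Let $\rho$ be non-uniform and let $\ell$ be the hinge or logistic loss. There are class distributions and a class $\mathcal F$ for which (2), with $\widetilde L^\mu_{\rm sup}$ on the left and $\lambda=m^{-1/2}$, fails with probability tending to $1$ as $m\to\infty$.*

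*Proof.* (i) If $\rho$ is uniform then $\omega\equiv1$. In general, $h_{\mathbf f}\ge0$ gives $\widetilde L^\mu_{\rm sup}\le\kappa L^\mu_{\rm sup}$.

(ii) Let $a$ be a most likely class. Take $d=B=1$, and choose the $\mathcal D_c$ and $\mathbf f$ so that $\mathbf f=0$ on class $a$ and $\mathbf f=1$ on all other classes. Let $\mathcal F=\{\mathbf f\}$, so that the divergence vanishes.

As $\mathbf f$ is constant on each class, (3) is an equality. With $\lambda=m^{-1/2}$, the exponent in (2) is $-\lambda\big(\widehat L_{\rm un}(\mathbf f)/B_\ell+m^{-1/2}\ln\frac1\delta\big)$. By the law of large numbers, the right side of (2) therefore converges in probability to
$$\frac{L_{\rm un}(\mathbf f)-\tau\ell(0)}{1-\tau}=L^\mu_{\rm sup}(\mathbf f).$$

For distinct classes, $h_{\mathbf f}(c^+,c^-)$ equals $\ell(1)$ if $c^-=a$, and $\ell(0)$ otherwise. Moreover, $\omega$ has conditional mean $1$ because $\omega(b,c)+\omega(c,b)=2$. Hence
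$$\widetilde L^\mu_{\rm sup}(\mathbf f)-L^\mu_{\rm sup}(\mathbf f)=\big(\ell(0)-\ell(1)\big)\,\mathbb E\big[(1-\omega(c^+,a))\,\mathbf 1_{c^-=a}\,\big|\,c^+\neq c^-\big].$$
This is positive, since $\ell(1)<\ell(0)$ and $\omega(b,a)\le1$ for all $b$, strictly for some $b$. ∎

For example, with two classes of probabilities $0.9$ and $0.1$ and the hinge loss, the weighted loss is $0.9$ while the bound tends to $0.5$. Their ratio is exactly $\kappa=1.8$.

The factor $\ell(0)$ in (2) is also needed for general losses. If $\ell(0)\ge1$, replacing $\tau\ell(0)$ by $\tau$ only weakens the bound. If $\ell(0)<1$, take $\mathbf f\equiv0$. The supervised loss is then $\ell(0)$, while the modified bound tends, as above, to $(\ell(0)-\tau)/(1-\tau)<\ell(0)$.

### 3.4 RELAXING THE IID ASSUMPTION

The non-iid bound of Nozawa et al. (2020, Section 3.3) follows from (3) and the argument of Alquier and Guedj (2018). We include it for completeness and claim no simplification here. The feature maps need not be bounded, provided the class means exist and $L_{\rm un}$ is finite.

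**Theorem 3.** *Let the triplets in $U$ have any joint law. Fix $p>1$, $q=p/(p-1)$, $\delta\in(0,1)$ and a prior $\mathcal P$, and let $\mathcal M_q=\mathbb E_{\mathbf f\sim\mathcal P}\mathbb E_U|L_{\rm un}(\mathbf f)-\widehat L_{\rm un}(\mathbf f)|^q$. With probability at least $1-\delta$, every $\mathcal Q$ with a density $r=d\mathcal Q/d\mathcal P\in L^p(\mathcal P)$ satisfies*
$$L^\mu_{\rm sup}(\mathcal Q)\le\frac1{1-\tau}\left(\widehat L_{\rm un}(\mathcal Q)-\tau\ell(0)+\Big(\frac{\mathcal M_q}\delta\Big)^{1/q}\big(\mathbb E_{\mathcal P}r^p\big)^{1/p}\right).$$

Here $\mathbb E_{\mathcal P}r^p-1$ is the $f$-divergence generated by $x^p-1$, which is infinite for all other $\mathcal Q$.

*Proof.* Let $\Delta=|L_{\rm un}-\widehat L_{\rm un}|$. By Markov's inequality, $\mathbb E_{\mathcal P}\Delta^q\le\mathcal M_q/\delta$ with probability at least $1-\delta$. By (3),
$$(1-\tau)L^\mu_{\rm sup}(\mathcal Q)+\tau\ell(0)\le\widehat L_{\rm un}(\mathcal Q)+\mathbb E_{\mathcal P}[r\Delta].$$
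Hölder's inequality bounds the last term by $(\mathbb E_{\mathcal P}\Delta^q)^{1/q}(\mathbb E_{\mathcal P}r^p)^{1/p}$. ∎

## 4 CONCLUSION

The PAC-Bayesian bound for CURL follows from a convexity estimate on one triplet, Markov's inequality, and one pointwise inequality averaged over the posterior. Its constants are correct for balanced labels under any class distribution. For frequency-weighted labels they are correct exactly when the class distribution is uniform, and a factor of at most $2$ suffices otherwise.

## A EXTENDED BOUNDS

After (3), the proof of Theorem 1 uses only two facts about the loss of one observation. It lies in $[0,B_\ell]$, and its mean is at least a non-negative quantity $A(\mathbf f)$ that does not depend on the sample. For any such loss, the same proof with $G=1-\gamma A$ shows that, with probability at least $1-\delta$, every $\mathcal Q$ satisfies
$$\mathbb E_{\mathcal Q}A\le B_\ell\,\frac{1-\theta}{1-e^{-\lambda}},\tag{5}$$
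where $\theta$ is computed from the corresponding empirical loss. The two choices of $A$ below come from Arora et al. (2019).

### A.1 BLOCKS

Replace $\mathbf f(\mathbf x^+)$ and $\mathbf f(\mathbf x^-)$ by averages over blocks of independent draws from $\mathcal D_{c^+}$ and $\mathcal D_{c^-}$. The margin still lies in $[-2B^2,2B^2]$ and has the same conditional mean, so (3) holds for the block loss. Hence (2) holds with the empirical block loss in place of $\widehat L_{\rm un}$.

### A.2 SEVERAL NEGATIVE SAMPLES

Draw $(c^+,c_1^-,\dots,c_k^-)\sim\rho^{k+1}$ and one negative sample from each $\mathcal D_{c_j^-}$. The margin is now a vector $\mathbf v\in[-2B^2,2B^2]^k$. The two losses and their upper bounds are
$$\ell(\mathbf v)=\log_2\Big(1+\sum_je^{-v_j}\Big),\qquad B_\ell=\log_2(1+ke^{2B^2}),$$
$$\ell(\mathbf v)=\max\{0,1-\min_jv_j\},\qquad B_\ell=1+2B^2.$$
Both are convex, and neither increases when coordinates are deleted.

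Let $I=\{j:c_j^-=c^+\}$ and $\tau_k=\Pr(I\neq\emptyset)$. Let $\mathcal T$ be the set of distinct classes drawn, and $\mathcal D$ its law given $I=\emptyset$. Each task $\mathcal T$ has a label distribution $\mathcal D_{\mathcal T}$, whose largest mass is $p_{\max}(\mathcal T)$. Put
$$p^+_{\min}(\mathcal T)=\min_{c\in\mathcal T}\Pr(c^+=c\mid\mathcal T,\,I=\emptyset),$$
$$L^\mu_{\rm sup}(\mathcal T,\mathbf f)=\mathbb E_{c\sim\mathcal D_{\mathcal T}}\,\mathbb E_{\mathbf x\sim\mathcal D_c}\,\ell\big(\{\mathbf f(\mathbf x)\cdot(\boldsymbol\mu_c-\boldsymbol\mu_{c'})\}_{c'\in\mathcal T\setminus\{c\}}\big).$$

**Proposition 4.** *With probability at least $1-\delta$, every $\mathcal Q$ satisfies*
$$(1-\tau_k)\,\mathbb E_{\mathcal T\sim\mathcal D}\Big[\frac{p^+_{\min}(\mathcal T)}{p_{\max}(\mathcal T)}L^\mu_{\rm sup}(\mathcal T,\mathcal Q)\Big]+\tau_k\,\mathbb E\big[\ell(\mathbf 0_{|I|})\mid I\ne\emptyset\big]\le B_\ell\,\frac{1-\theta}{1-e^{-\lambda}}.$$

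*Proof.* Let $A(\mathbf f)$ be the left side with $\mathbf f$ in place of $\mathcal Q$. Conditioning on the classes and $\mathbf x$, convexity gives
$$L_{\rm un}(\mathbf f)\ge\mathbb E\,\ell\big(\{\mathbf f(\mathbf x)\cdot(\boldsymbol\mu_{c^+}-\boldsymbol\mu_{c_j^-})\}_{j=1}^k\big).$$
When $I\neq\emptyset$, keep only the coordinates in $I$, which are zero. When $I=\emptyset$, keep one coordinate for each class of $\mathcal T\setminus\{c^+\}$, and use
$$\Pr(c^+=c\mid\mathcal T,\,I=\emptyset)\ge\frac{p^+_{\min}(\mathcal T)}{p_{\max}(\mathcal T)}\,\mathcal D_{\mathcal T}(c).$$
This yields $L_{\rm un}(\mathbf f)\ge A(\mathbf f)$, and (5) applies. ∎
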